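# A Minimax Theorem for Hitting Times: Common Renewal Sets in Markov Decision Processes and Perfect Information Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflation method of Akian, Gaubert, Qu and Saadi (2019) solves a mean payoff stochastic game when one state is reached quickly under all policies. We ask what happens if this state may depend on the policies. Suppose that each pair of pure stationary policies has its own set of $k$ states, reached in expected time at most $h$. We prove that a single set of $O(kh^2/\epsilon^4)$ states is then reached in expected time at most $(1+\epsilon)h$, whatever the players do. These bounds involve neither the numbers of states and actions nor the smallest transition probability. The set is found by a greedy algorithm, which we analyze with random spanning forests. Deflating it solves discounted and multichain mean payoff games in nearly linear time when $k$ and $h$ are fixed.

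## I. Introduction

**Context.** A mean payoff problem becomes easier when the play keeps returning to a fixed state $c$. Akian and Gaubert [2] used such a *renewal state* to transform a mean payoff game into a discounted one; see also [3]. Akian, Gaubert, Qu and Saadi [1] combined this transformation with the variance reduced value iteration of [4] and obtained sublinear algorithms.

Write $\mathcal T_C(P)$ for the largest expected time that a Markov chain with matrix $P$ needs to reach a set $C$, and let $\pi$ range over the pairs of pure stationary policies. Set

$$
\overline H_k:=\min_{|C|\le k}\ \max_\pi\ \mathcal T_C(P^\pi),\qquad
\underline H_k:=\max_\pi\ \min_{|C|\le k}\ \mathcal T_C(P^\pi).
$$

For the best choice of $c$, the complexity bounds of [1] are governed by $\overline H_1$. A bound on $\underline H_1$ asks for much less: each chain, considered alone, has a good renewal state. Three states suffice to have $\underline H_1<\infty=\overline H_1$. Can the minimum and the maximum nevertheless be exchanged, at a price independent of the size of the game?

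**Contribution.** We show that they can, and that almost all of the price is paid in the number of renewal states. For $h\ge1$ and $0<\epsilon\le1$, Theorem 2 states that

$$
\underline H_k\le h\quad\Longrightarrow\quad \overline H_K\le(1+\epsilon)h,\qquad K=576\,kh^2/\epsilon^4 .
$$

The result extends to countable state spaces and arbitrary action sets, with no topological assumption (Theorem 4).

We also treat a stronger and a weaker hypothesis (Theorem 3). The table gives the number of states needed to obtain a common hitting time $O(h)$.

| Hypothesis | Sufficient | Necessary |
|---|---|---|
| Each randomized policy has $k$ states hit in time $h$ | $O(kh)$ | $\Omega(kh)$ |
| Each pure policy has $k$ states hit in time $h$ | $O(kh^2)$ | $\Omega(kh)$ |
| Under each pure policy, two independent trajectories intersect in time $h$ | $O(h^2)$ | $\Omega(h^2)$ |

In Theorem 2, the linear dependence on $k$ is optimal, and $1+\epsilon$ cannot be replaced by a constant less than $1$. We do not determine the exponent of $h$ in the middle row, which lies between $1$ and $2$.

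The proof has two steps. If every small set can be avoided, we superpose avoiding strategies to get a randomized policy that visits each state rarely. We must then return to pure policies, although fixing actions may merge trajectories and create new, heavily visited states. We control this effect through the random spanning forest of the chain. Its law under a randomized policy is an exact mixture of its laws under pure policies, and a renewal state forces it to contain a large tree.

As an application, the game reduces to a fixed point problem of dimension $O(kh^2)$. The resulting running time is linear in the input size, and polylogarithmic in the effective horizon or the size of the bias (Corollary 1).

**Comparison with other approaches.** The closest earlier result is due to Federgruen, Hordijk and Tijms [5]. They proved the equivalence of several simultaneous recurrence conditions for a compact, continuously parametrized family of denumerable unichain matrices. In particular, uniformly bounded hitting times of a matrix-dependent state yield a common finite set. No bound on the size of this set holds in that generality: consider the $n$ matrices that each send all of $n$ states to one of them. For families generated by policies, whose rows are chosen independently, we bound the size, nearly preserve the hitting time, and remove the compactness, continuity and unichain assumptions.

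It is known that the occupation measure of a randomized policy is a mixture of those of pure policies; see Feinberg and Rothblum [8]. We need a mixture that preserves the law of the forest as well. Our facts about forests come from Wilson [6] and from Lyons, Peres and Schramm [7]. Intersection times of single chains were studied in [10]. For deterministic transitions, removing randomization without creating congestion is the confluent flow problem [9].

Value iteration methods such as [1], [4], [15] have costs polynomial in a horizon, a hitting time or a bias norm. The recent polynomial time algorithm for sup-norm contractions, presented in [11], avoids this dependence. Applied directly to a game, it works in dimension equal to the number of states. We apply it in dimension $O(kh^2)$.

Section II fixes the notation. Section III proves the inequality that links randomized and pure policies. Section IV constructs the common set, and Section V uses it to solve games. The lower bounds are in Section VI.

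## II. Stochastic games and hitting times

### A. Games and policies

We use the model of [1]. The state space is $S=\{1,\dots,n\}$. In state $i$, player MIN selects $a$ in a finite set $A_i$, and then player MAX selects $b$ in a finite set $B_{i,a}$. MIN pays $r_i^{ab}$ to MAX, and the next state has law $P_i^{ab}$, viewed as a row vector. The Shapley operator is

$$
T_i(v)=\min_{a\in A_i}\max_{b\in B_{i,a}}\{r_i^{ab}+P_i^{ab}v\}.
$$

Let $R=\max|r_i^{ab}|$, let $N$ be the number of nonzero transition probabilities, and let $e$ be the vector of ones.

The opposition between the players matters only in Section V. We therefore call a pair $\alpha=(a,b)$ an *action*. A *pure policy* $\pi$ selects an action $\pi(i)$ in each state, and $P^\pi$ has rows $P_i^{\pi(i)}$. These are exactly the matrices $P^{\sigma\tau}$ of [1]. A *randomized policy* $p$ selects a probability distribution $p_i$ on the actions of each state, and $P^p$ has rows $\sum_\alpha p_i(\alpha)P_i^\alpha$.

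### B. Recurrence assumptions

**Definition 1.** Let $X,Y$ be independent Markov chains with matrix $P$. For $C\subset S$, set

$$
\theta_C:=\inf\{\ell\ge0: X_\ell\in C\},\qquad \mathcal T_C(P):=\sup_i\mathbb E_i\theta_C .
$$

The *intersection time* is

$$
\iota:=\inf\{\ell\ge0:\{X_0,\dots,X_\ell\}\cap\{Y_0,\dots,Y_\ell\}\ne\emptyset\},
$$

and $\mathcal I(P):=\sup_{i,j}\mathbb E_{i,j}\,\iota$.

In [1], the infimum defining a hitting time is over $\ell\ge1$. This changes $\mathcal T_C(P)$ by at most $1$.

Let $k,J$ be positive integers and let $h\ge1$.

**Assumption 1.** For every pure policy $\pi$, there is $C^\pi\subset S$ with $|C^\pi|\le k$ and $\mathcal T_{C^\pi}(P^\pi)\le h$.

**Assumption 2.** The same holds for every randomized policy.

**Assumption 3.** For every pure policy $\pi$, we have $\mathcal I(P^\pi)\le J$.

Two trajectories that have both visited $c$ intersect. Hence Assumption 1 with $k=1$ implies Assumption 3 with $J=\lceil2h\rceil$.

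We certify hitting times by the usual drift condition.

**Lemma 1.** Suppose that $\varphi\ge0$ satisfies

$$
\varphi_i\ge1+P_i^\alpha\varphi\qquad\text{for all } i\notin C\text{ and all }\alpha. \tag{1}
$$

Then $\mathbb E_i\theta_C\le\varphi_i$ under all strategies, including history dependent ones.

*Proof.* The process $\varphi(X_{\ell\wedge\theta_C})+\ell\wedge\theta_C$ is a supermartingale, so $\mathbb E_i[\ell\wedge\theta_C]\le\varphi_i$. Let $\ell\to\infty$. ∎

## III. Reduction from randomized policies to pure ones

In this section, $t>1$ is fixed and $\beta:=1-1/t$.

### A. Random spanning forests

Let $V$ be a finite set, and let $Q$ be a nonnegative $V\times V$ matrix with row sums at most $\beta$. Add a cemetery $\dagger$, with $Q_{i\dagger}:=1-\sum_jQ_{ij}$. A *$Q$-walk* is the trajectory $X_0,\dots,X_{\zeta-1}$ of the resulting chain before it reaches $\dagger$. With $G(Q):=(I-Q)^{-1}$, we have

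$$
\mathbb E_i\zeta=(G(Q)e)_i\le t .
$$

A *forest* is a map $f:V\to V\cup\{\dagger\}$ whose iterates lead every state to $\dagger$. Its *trees* are the connected components left when $\dagger$ is deleted. We write $i\sim j$ if $i$ and $j$ lie in the same tree. By the matrix-tree theorem,

$$
\mathbb F_Q(f):=\frac{\prod_{i\in V}Q_{i f(i)}}{\det(I-Q)}
$$

is a probability distribution on forests.

**Theorem 1 (Wilson [6]).** Enumerate $V$ in any order, and start with the graph consisting of $\dagger$ alone. From each state in turn, run an independent copy of the chain until it meets the current graph. Erase the loops of this path in chronological order, and add the remaining path to the graph. The final forest has law $\mathbb F_Q$.

**Lemma 2.** Let $i,j\in V$ and $D\subset V$. Let $\rho_{ij}$ be the probability that independent $Q$-walks from $i$ and $j$ visit a common state. Then:

1. $\mathbb F_Q(i\sim j)\le\rho_{ij}\le\sum_{l}G(Q)_{il}G(Q)_{jl}$.
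2. $\mathbb P_i(\text{the $Q$-walk visits }D)\le\mathbb F_Q(\text{the tree of $i$ meets }D)$.
3. $\rho_{ij}\le2^8\,\mathbb F_Q(i\sim j)$.

*Proof.* Start the enumeration with $i$ and $j$. Then $\mathbb F_Q(i\sim j)$ is the probability that the walk from $j$ meets the loop erasure of the walk from $i$. This gives the first inequality in item 1. The second is a union bound over the common state.

Lyons, Peres and Schramm [7, Lemma 1.2 and Remark 1.3] consider two independent chains with the same transition probabilities, killed on leaving a set. They show that one meets the loop erasure of the other with probability at least $2^{-8}$ times the probability that the two paths meet. This is item 3.

For item 2, we may assume $i\notin D$. Enumerate $D$ first, and then $i$. Once $D$ has been processed, the graph contains $D$ and each of its trees meets $D$. A walk from $i$ that visits $D$ meets this graph before $\dagger$, so $i$ joins one of those trees. ∎

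Suppose now that each $i\in V$ has finitely many nonnegative rows $Q_i^\alpha$, each of sum at most $\beta$. Define $Q^\pi$ and $Q^p$ as before.

**Lemma 3.** For every randomized policy $p$ on $V$, there is a probability distribution $\mu$ on pure policies such that

$$
G(Q^p)=\sum_\pi\mu(\pi)G(Q^\pi)\qquad\text{and}\qquad\mathbb F_{Q^p}=\sum_\pi\mu(\pi)\mathbb F_{Q^\pi}.
$$

*Proof.* Put $p(\pi)=\prod_ip_i(\pi(i))$. If $\Phi(Q)$ is affine in each row of $Q$ separately, then $\Phi(Q^p)=\sum_\pi p(\pi)\Phi(Q^\pi)$. Applied to $\det(I-Q)$, which is positive, this shows that

$$
\mu(\pi):=p(\pi)\,\frac{\det(I-Q^\pi)}{\det(I-Q^p)}
$$

is a probability distribution. The two identities follow by applying it to the entries of the adjugate $\det(I-Q)G(Q)$ and to the products $\prod_iQ_{if(i)}$. ∎

### B. An inequality for flows

**Definition 2.** A *flow* is a pair $(s,x)$ of nonnegative families $(s_i)$ and $(x_i^\alpha)$ such that

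$$
\bar x_j:=\sum_\alpha x_j^\alpha\ \le\ s_j+\beta\sum_{i,\alpha}x_i^\alpha P_{ij}^\alpha\qquad\text{for all } j\in S. \tag{2}
$$

Flows form a convex cone. They describe discounted occupation measures of plays that start from the measure $s$ and may be interrupted. The next result says that if such plays last longer than $h$ on average, then their occupation measure must be concentrated.

**Proposition 1.** Let $(s,x)$ be a flow. Under Assumptions 1, 2 and 3, respectively,

$$
\|\bar x\|_1\le h\|s\|_1+t\sqrt k\,\|\bar x\|_2, \tag{3}
$$

$$
\|\bar x\|_1\le h\|s\|_1+tk\,\|\bar x\|_\infty, \tag{4}
$$

$$
\|\bar x\|_1\le(16J+t/16)\|s\|_1+16t\,\|\bar x\|_2. \tag{5}
$$

*Proof.* We may assume that $V:=\{j:\bar x_j>0\}$ is nonempty.

*Step 1: representing the flow by a walk.* For $j\in V$, let $\kappa_j\in(0,1]$ be the ratio of the left side of (2) to its right side. Set $\kappa_j=0$ outside $V$. For $i,j\in V$, define

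$$
\nu_j=\kappa_js_j,\qquad Q_{ij}^\alpha=\beta P_{ij}^\alpha\kappa_j,\qquad p_i(\alpha)=x_i^\alpha/\bar x_i .
$$

As row vectors on $V$, we have $\bar x=\nu+\bar xQ^p$, so $\bar x=\nu G(Q^p)$. Also $\|\nu\|_1\le\|s\|_1$. Introduce

$$
\Lambda(Q):=\nu G(Q)e,\qquad
\Psi(Q):=\sum_{i,j}\nu_i\nu_j\,\mathbb F_Q(i\sim j).
$$

Thus $\Psi(Q)$ is the expected sum of the squared $\nu$-masses of the trees. By the formula for $\bar x$ and Lemma 2(1),

$$
\Lambda(Q^p)=\|\bar x\|_1,\qquad\Psi(Q^p)\le\|\bar x\|_2^2. \tag{6}
$$

Policies on $V$ are extended arbitrarily to $S$. For any pure or randomized policy $\varpi$, a $Q^\varpi$-walk is an initial segment of the $P^\varpi$-chain: at each move to a state $j$, let the walk survive with probability $\beta\kappa_j$.

Suppose that $\mathcal T_D(P^\varpi)\le h$. We have $\zeta\le\theta_D+(\zeta-\theta_D)^+$, and the strong Markov property gives $\mathbb E_i(\zeta-\theta_D)^+\le t\,\mathbb P_i(\theta_D<\zeta)$. Therefore

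$$
\Lambda(Q^\varpi)\le h\|s\|_1+tq,\qquad q:=\sum_i\nu_i\,\mathbb P_i(\text{the $Q^\varpi$-walk visits }D). \tag{7}
$$

*Step 2: proof of (4).* Apply (7) with $\varpi=p$ and $D=C^p$. A probability of visiting is at most the expected number of visits, so $q\le\sum_{j\in D}\bar x_j\le k\|\bar x\|_\infty$.

*Step 3: proof of (3).* Apply (7) to a pure policy $\pi$, with $D=C^\pi$. In a forest of law $\mathbb F_{Q^\pi}$, let $U$ be the union of the trees meeting $D$. There are at most $k$ such trees. Lemma 2(2), applied to $D\cap V$, and the Cauchy–Schwarz inequality give

$$
q^2\le(\mathbb E\,\nu(U))^2\le\mathbb E[\nu(U)^2]\le k\,\Psi(Q^\pi).
$$

Hence, for every pure policy,

$$
\Lambda(Q^\pi)\le h\|s\|_1+t\sqrt{k\,\Psi(Q^\pi)} .
$$

Average this inequality with the weights $\mu$ of Lemma 3. The average of $\Lambda(Q^\pi)$ is $\Lambda(Q^p)$, and that of $\Psi(Q^\pi)$ is $\Psi(Q^p)$. Concavity of the square root and (6) yield (3).

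*Step 4: proof of (5).* Fix a pure policy $\pi$. From any two initial states, $\mathbb P(\iota>2J)\le1/2$. The Markov property then gives $\mathbb P(\iota>16J)\le2^{-8}$.

Put $g=\sum_i\nu_i\mathbb P_i(\zeta>16J)$. If two independent $Q^\pi$-walks are both alive at time $16J$, then either they intersect, or the underlying $P^\pi$-chains satisfy $\iota>16J$. By Lemma 2(3),

$$
g^2\le2^{-8}\|s\|_1^2+2^8\,\Psi(Q^\pi).
$$

The Markov property at time $16J$ gives $\Lambda(Q^\pi)\le16J\|s\|_1+tg$. Consequently,

$$
\Lambda(Q^\pi)\le(16J+t/16)\|s\|_1+16t\sqrt{\Psi(Q^\pi)} .
$$

Average as in Step 3. ∎

## IV. Computing a common renewal set

### A. Saturating states by flows

Give each state a capacity of one. As long as some strategy avoids the saturated states for long enough, we send flow along it until another state is saturated.

---

**Algorithm 1.** `RenewalSet`$(h,\epsilon)$, for $h\ge1$ and $0<\epsilon\le1$.

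1. Set $t=8h/\epsilon$, $\beta=1-1/t$, $d=\lceil t\log(16/\epsilon)\rceil$, and $(s,x)=(0,0)$.
2. Set $C=\{i:\bar x_i=1\}$ and $\psi^0=0$. For $0\le\ell<d$, compute
$$
\psi_i^{\ell+1}=\begin{cases}0,&i\in C,\\ 1+\beta\max_\alpha P_i^\alpha\psi^\ell,&i\notin C.\end{cases}
$$
3. If $\|\psi^d\|_\infty\le(1+\epsilon/2)h$, return $C$ and $\varphi=\psi^d/(1-\epsilon/4)$.
4. Choose $i_0$ with $\psi^d_{i_0}>(1+\epsilon/2)h$. Consider the play from $i_0$ whose action $\alpha_\ell$ at time $\ell<d$ maximizes $P^\alpha_{X_\ell}\psi^{d-\ell-1}$. Compute
$$
y_i^\alpha=\sum_{\ell<d}\beta^\ell\,\mathbb P(X_\ell=i,\ \alpha_\ell=\alpha,\ \ell<\theta_C).
$$
5. Add $\omega(\mathbf 1_{i_0},y)$ to $(s,x)$, where $\omega$ is the largest scalar preserving $\bar x\le e$. Go to step 2.

---

**Theorem 2.** Algorithm 1 returns a set $C$ and a vector $\varphi\ge0$ that vanishes on $C$, satisfies (1), and has $\|\varphi\|_\infty\le(1+\epsilon)h$. In particular, $C$ is reached in expected time at most $(1+\epsilon)h$ from every state and under all strategies. Under Assumption 1,

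$$
|C|\le576\,kh^2/\epsilon^4,
$$

and the algorithm uses $O\big(Nkh^3\epsilon^{-5}\log(16/\epsilon)\big)$ arithmetic operations.

*Proof.* *Termination.* In step 4, conditioning on the preceding state and action shows that $(\mathbf 1_{i_0},y)$ satisfies (2). The dynamic programming recursion gives

$$
\|\bar y\|_1=\psi^d_{i_0}>(1+\epsilon/2)h .
$$

Moreover, $\bar y$ vanishes on $C$. Hence $0<\omega<\infty$, and step 5 strictly enlarges $C$. So the algorithm stops.

*The drift condition.* Define $\psi^{d+1}$ by one more step of the recursion. The recursion is a $\beta$-contraction and $\|\psi^1-\psi^0\|_\infty\le1$, so $\|\psi^{d+1}-\psi^d\|_\infty\le\beta^d\le\epsilon/16$. At termination, $\|\psi^d\|_\infty/t\le3\epsilon/16$. Thus, for $i\notin C$ and every $\alpha$,

$$
\psi_i^d\ \ge\ 1+\beta P_i^\alpha\psi^d-\frac\epsilon{16}\ \ge\ 1-\frac\epsilon4+P_i^\alpha\psi^d .
$$

Dividing by $1-\epsilon/4$ gives (1). The bound on $\varphi$ follows from $(1+\epsilon/2)/(1-\epsilon/4)\le1+\epsilon$, and Lemma 1 bounds the hitting times.

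*The size of $C$.* At every stage, $(s,x)$ is a flow, and $M:=\|\bar x\|_1$ satisfies

$$
M\ge(1+\epsilon/2)h\|s\|_1,\qquad\|\bar x\|_2^2\le M,\qquad|C|\le M .
$$

The first inequality implies

$$
M-h\|s\|_1\ \ge\ \frac{\epsilon}{2+\epsilon}M\ \ge\ \frac\epsilon3M. \tag{8}
$$

By (3), $\epsilon M/3\le t\sqrt{kM}$. Therefore $M\le9kt^2/\epsilon^2=576\,kh^2/\epsilon^4$.

*Running time.* There are at most $|C|+1$ rounds. Each consists of $d$ backward steps and at most $d$ forward steps, and each step costs $O(N)$. ∎

**Remark 1.** Deciding whether $\underline H_1$ is finite amounts to checking the unichain condition, which is NP-hard [14]. The algorithm needs no such check and does not use $k$. Its output is always a valid certificate. Assumption 1 serves only to bound $|C|$ and the number of rounds.

### B. Other recurrence assumptions

**Theorem 3.**

1. Under Assumption 2, `RenewalSet`$(h,\epsilon)$ returns at most $24\,kh/\epsilon^2$ states.
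2. Under Assumption 3, `RenewalSet`$(32J,1)$ returns a set of $O(J^2)$ states, which is reached in expected time at most $64J$ under all strategies.

*Proof.* For item 1, (4) and (8) give $\epsilon M/3\le tk$. For item 2, we have $t=256J$, so (5) is exactly (3) with $h=32J$ and $k=256$. The proof of Theorem 2 used Assumption 1 only through (3). ∎

**Theorem 4.** Let $S$ be countable, and let the action sets be arbitrary nonempty sets. Under Assumption 1, for every $0<\epsilon\le1$ there is a set $C$ of at most $576\,kh^2/\epsilon^4$ states such that $\mathcal T_C(P^\pi)\le(1+\epsilon)h$ for all $\pi$.

*Proof.* The proof of Proposition 1 applies unchanged to finitely supported flows, since all its walks and forests live on the finite set $V$.

Run Algorithm 1 with suprema in step 2. In step 4, choose actions close enough to the suprema that the total mass of $y$ still exceeds $(1+\epsilon/2)h$. Then also interrupt the play when it first leaves a finite set $S_0\ni i_0$. By monotone convergence, the strict inequality persists if $S_0$ is large enough.

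The resulting flow involves finitely many states and at most $d$ actions per state. The proof of Theorem 2 now bounds $|C|$ at every stage, which forces termination. It also gives (1) and the bound on $\varphi$ for the output. ∎

## V. Deflation by a renewal set

We return to finite games. For $0<\gamma<1$, the discounted value $v^\gamma$ is the solution of $v=T(\gamma v)$. Put $W=R/(1-\gamma)$, so that $\|v^\gamma\|_\infty\le W$.

Let $(C,\varphi)$ be the output of `RenewalSet`$(h,1)$, and put $L=2h\ge\|\varphi\|_\infty$. As in [1], [2], the vector $\varphi$ defines a weighted sup-norm in which the game stopped at $C$ is contracting, at a rate independent of $\gamma$.

For $z\in\mathbb R^C$, let $v^0(z)$ equal $z$ on $C$ and $0$ elsewhere. Define

$$
v_i^{\ell+1}(z)=\begin{cases}z_i,&i\in C,\\ T_i(\gamma v^\ell(z)),&i\notin C.\end{cases}
$$

Given $0<\delta\le R$, set

$$
\xi=\frac{(1-\gamma)\delta}3,\qquad m=\Big\lceil L\log\frac{WL}\xi\Big\rceil,\qquad F(z)=T(\gamma v^m(z))\big|_C .
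$$

**Lemma 4.** The map $F$ sends $[-W,W]^C$ to itself, is a $\gamma$-contraction in the sup-norm, and can be evaluated in $O(Nm)$ operations. If $\|F(z)-z\|_\infty\le\xi$, then $\|v^m(z)-v^\gamma\|_\infty\le\delta$.

*Proof.* The operator $T$ is nonexpansive, and $R+\gamma W=W$. By induction, each map $v^\ell$ is nonexpansive and sends $[-W,W]^C$ to $[-W,W]^S$. Evaluating $F$ takes $m+1$ evaluations of $T$. This proves the first sentence.

Let $z^\star=v^\gamma|_C$. We claim that, entrywise,

$$
|v^\ell(z^\star)-v^\gamma|\le W(1-1/L)^\ell\varphi .
$$

Both sides vanish on $C$. Outside $C$, the case $\ell=0$ follows from $\varphi_i\ge1$, and the induction step follows from $P_i^\alpha\varphi\le\varphi_i-1\le(1-1/L)\varphi_i$.

Hence $\|v^m(z^\star)-v^\gamma\|_\infty\le\xi$, and so $\|F(z^\star)-z^\star\|_\infty\le\xi$. Since $F$ is a contraction, $\|z-z^\star\|_\infty\le2\xi/(1-\gamma)$. Finally,

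$$
\|v^m(z)-v^\gamma\|_\infty\le\frac{2\xi}{1-\gamma}+\xi\le\delta .\qquad∎
$$

We solve the reduced problem with the following result from a recent preprint, which is used nowhere else in this paper.

**Theorem 5 (OpenAI; see the exposition [11, Theorem 3.9 and Section 4]).** Let $F$ be a $\gamma$-contraction of $[0,1]^K$ in the sup-norm, accessible through evaluations. A point $z$ with $\|F(z)-z\|_\infty\le\xi$ can be found using a number of evaluations and other operations polynomial in $K$, $\log(1/\xi)$ and $\log(1/(1-\gamma))$.

Let $\chi=\lim_\ell T^\ell(0)/\ell$ be the mean payoff vector. By Kohlberg's theorem [13], there is a vector $u$ such that

$$
T(u+\lambda\chi)=u+(\lambda+1)\chi\qquad\text{for all }\lambda\ge0 .
$$

We call such a vector a *bias*. When $\chi$ is constant, this is the usual notion.

**Corollary 1.** Suppose that Assumption 1 holds and that $h$ is known. Let $0<\delta\le R$. The discounted value can be computed to sup-norm accuracy $\delta$ in

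$$
N\cdot\operatorname{poly}\Big(k,\ h,\ \log\frac{R}{(1-\gamma)\delta}\Big)
$$

arithmetic operations. Given a bound $B\ge R$ on the sup-norm of some bias, the mean payoff vector can be computed to accuracy $\delta$ in $N\cdot\operatorname{poly}(k,h,\log(B/\delta))$ arithmetic operations.

*Proof.* The first assertion combines Theorem 2, Lemma 4 and Theorem 5, after rescaling the cube.

For the second, put $w=u+\chi/(1-\gamma)$. Since

$$
\gamma w=u+\frac\gamma{1-\gamma}\chi-(1-\gamma)u,
$$

we have $\|T(\gamma w)-w\|_\infty\le(1-\gamma)B$. Hence $\|w-v^\gamma\|_\infty\le B$, and

$$
\|(1-\gamma)v^\gamma-\chi\|_\infty\le2(1-\gamma)B .
$$

Take $1-\gamma=\delta/(4B)$, compute $v^\gamma$ to accuracy $\delta$, and multiply the result by $1-\gamma$. ∎

**Remark 2.** For fixed $k$ and $h$, a nearly linear bound does not require Theorem 5. The algorithm of Shellman and Sikorski [12] solves the same problem with $O(\log^K(1/\xi))$ evaluations.

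**Remark 3.** The logarithmic dependence on $B$ matters as soon as $k\ge2$. Assumption 1 then permits several recurrent classes and arbitrarily slow mixing. For example, two states with rewards $0$ and $1$ that are exchanged with probability $\rho$ force $B\ge1/(4\rho)$.

## VI. Examples and lower bounds

### A. An example requiring many renewal states

Take $3q$ states. In each state, an action is a subset $A\subset S$ with $|A|=2q$, and the next state is uniform on $A$.

**Proposition 2.** In this game:

1. Every set of at most $q$ states is avoided forever by some pure policy, from some initial state.
2. Assumption 2 holds with $k=1$ and $h=6q$.
3. Every pure policy satisfies $\mathcal I(P^\pi)\le15\sqrt q$.

*Proof.* For item 1, always play the same set $A$, disjoint from the given set, and start in $A$.

For item 2, let $P=P^p$. Its entries are at most $1/(2q)$, so any two rows satisfy

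$$
\sum_j\min(P_{ij},P_{i'j})\ge\sum_j\Big(P_{ij}+P_{i'j}-\frac1{2q}\Big)=\frac12 .
$$

Thus $P$ contracts the seminorm $\max v-\min v$ by a factor $1/2$. Its invariant probability gives some state $c$ a mass $\eta\ge1/(3q)$. The series $v=\sum_{\ell\ge0}(P^\ell\mathbf 1_c-\eta e)$ converges, and

$$
\max v-\min v\le2,\qquad v=\mathbf 1_c-\eta e+Pv .
$$

The vector $\varphi=((\max v)e-v)/\eta$ has entries in $[0,6q]$ and satisfies $\varphi_i=1+P_i\varphi$ for $i\ne c$. Apply Lemma 1 to this chain.

For item 3, let $m=\lceil2\sqrt q\rceil$. Let $Z$ count the pairs $(\ell,\ell')\in\{1,\dots,m\}^2$ with $X_\ell=Y_{\ell'}$. Two actions share at least $q$ states, so each of these equalities has probability at least $1/(4q)$. Hence $\mathbb EZ\ge m^2/(4q)\ge1$.

Two distinct pairs differ in the time index of at least one chain. Conditioning on the other chain shows that both equalities hold with probability at most $(2q)^{-2}$. Therefore

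$$
\mathbb EZ^2\le\mathbb EZ+\frac{m^4}{4q^2}\le5(\mathbb EZ)^2 .
$$

It follows that $\mathbb P(Z>0)\ge1/5$ from any initial states. Repeating over blocks of $m$ steps gives $\mathbb E\iota\le5m\le15\sqrt q$. ∎

For $q=1$, this is a three-state game with $\underline H_1<\infty=\overline H_1$. Items 1 and 3 show that the order $J^2$ in Theorem 3 is optimal.

The disjoint union of $k$ copies satisfies Assumptions 1 and 2 with $h=6q$. A set reached under all policies must contain more than $q$ states of each copy, hence more than $kh/6$ states. This proves the other two lower bounds in the table.

### B. An example where the hitting time cannot be reduced

Take an absorbing state $c$ and $n-1$ other states. Each of these moves to $c$ with probability $1/h$ and otherwise stays in place. Assumption 1 holds with $k=1$. A set of fewer than $n-1$ states misses one of the transient states, and from that state its expected hitting time is at least $h$. Hence, if the size of the set is to be independent of $n$, the factor $1+\epsilon$ in Theorem 2 cannot be replaced by any constant less than $1$.

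## References

[1] M. Akian, S. Gaubert, Z. Qu, and O. Saadi, "Solving ergodic Markov decision processes and perfect information zero-sum stochastic games by variance reduced deflated value iteration," *Proc. IEEE CDC*, 2019. arXiv:1909.06185.

[2] M. Akian and S. Gaubert, "Policy iteration for perfect information stochastic mean payoff games with bounded first return times is strongly polynomial," arXiv:1310.4953, 2013.

[3] E. A. Feinberg and J. Huang, "On the reduction of total-cost and average-cost MDPs to discounted MDPs," arXiv:1507.00664, 2015.

[4] A. Sidford, M. Wang, X. Wu, and Y. Ye, "Variance reduced value iteration and faster algorithms for solving Markov decision processes," *Proc. SODA*, 2018.

[5] A. Federgruen, A. Hordijk, and H. C. Tijms, "A note on simultaneous recurrence conditions on a set of denumerable stochastic matrices," *J. Appl. Probab.*, vol. 15, 1978.

[6] D. B. Wilson, "Generating random spanning trees more quickly than the cover time," *Proc. STOC*, 1996.

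[7] R. Lyons, Y. Peres, and O. Schramm, "Markov chain intersections and the loop-erased walk," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 39, 2003.

[8] E. A. Feinberg and U. G. Rothblum, "Splitting randomized stationary policies in total-reward Markov decision processes," *Math. Oper. Res.*, vol. 37, 2012.

[9] J. Chen, R. D. Kleinberg, L. Lovász, R. Rajaraman, R. Sundaram, and A. Vetta, "(Almost) tight bounds and existence theorems for single-commodity confluent flows," *J. ACM*, vol. 54, 2007.

[10] Y. Peres, T. Sauerwald, P. Sousi, and A. Stauffer, "Intersection and mixing times for reversible chains," *Electron. J. Probab.*, vol. 22, 2017.

[11] J. Fearnley, "How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time," arXiv:2612.02217, 2026.

[12] S. Shellman and K. Sikorski, "A recursive algorithm for the infinity-norm fixed point problem," *J. Complexity*, vol. 19, 2003.

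[13] E. Kohlberg, "Invariant half-lines of nonexpansive piecewise-linear transformations," *Math. Oper. Res.*, vol. 5, 1980.

[14] J. N. Tsitsiklis, "NP-hardness of checking the unichain condition in average cost MDPs," *Oper. Res. Lett.*, vol. 35, 2007.

[15] M. Zurek and Y. Chen, "Faster fixed-point methods for multichain MDPs," arXiv:2506.20910, 2025.
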